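# The Limits of Split and List for the General Exact Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In an instance of G$i$XSAT, every clause prescribes the exact number of its true literals, and this number is at most $i$. Hoi and Stephan gave Split and List algorithms for these problems which, on $n$ variables, take time $2^{(1/2-\Theta(\log i/i))n}$. We determine how far this method can be pushed when $i$ is a large constant. Our model is the Minkowski circuit, which builds the set of all solutions from single vectors by unions and sums. It covers Split and List with any number of splits, dynamic programming over partial assignments, and fully explored search trees whose rules preserve the solutions. We prove unconditionally that the worst-case circuit size for G$i$XSAT has exponent
$$\frac12-\frac{1+o(1)}{4\log_2 i}\qquad(i\to\infty).$$
If no variable is repeated within a clause, the constant $4$ becomes $2$. The upper bound rests on a result about arbitrary real linear systems: when $r/n$ is a small constant, $r$ independent equations lower the circuit size from $2^{n/2}$ to roughly $2^{(n-r)/2}$.

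## 1 Introduction

Exact Satisfiability, XSAT, is the variant of the Satisfiability problem in which every clause must contain precisely one true literal. More generally, a $C^j$ clause requires precisely $j$ true literals, and G$i$XSAT is the satisfiability problem for formulas of $C^j$ clauses with $j\le i$. Such formulas express cardinality constraints. They are also systems of linear equations, so algorithms for Knapsack apply to them.

The classical algorithm of this kind is Split and List [10, 19]. It divides the variables into two halves, lists the assignments of each half and matches the two lists. Dahllöf [6] used it to solve G$i$XSAT in $O(1.4143^n)$ time. Hoi and Stephan [9] made one half a union of clauses and obtained $O(1.3188^n)$, $O(1.3407^n)$ and $O(1.3536^n)$ for $i=2,3,4$. They showed that repeated literals do not worsen these bounds, and they remarked that the bases tend to $\sqrt2$ as $i$ grows. Their exponent is $\log q/(1+\log q)$, where $q$ is the maximum of $\binom kh^{1/k}$ over all $k$ and all $h\le i$. This is $1/2-\Theta(\log i/i)$.

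Other methods have since gone much further. Subset Sum can be solved with an exponent below $1/2$ [13, 17]. The Exponential Time Hypothesis has been refuted (see [15]), and Chen, Jiang and Zhu [5, Section 5.3] treat G$i$XSAT with fixed $i$ in subexponential time. An exponential lower bound must therefore concern a class of algorithms.

The natural class here is that of Minkowski circuits [12], which contains the decomposable circuits (DNNFs) of knowledge compilation. Exponential lower bounds for DNNFs are known for CNF formulas [4], for linear codes [7, 14] and for general constraint languages [3]. These results do not determine the constant in the exponent for G$i$XSAT, which is what a comparison with [9] requires.

In this paper, we determine that constant up to its second-order term. Let $\sigma_i$ be the exponent of the worst-case circuit size for G$i$XSAT. Let $\sigma_i^*$ be the exponent when no variable is repeated within a clause. We prove that, as $i\to\infty$,
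$$\sigma_i=\frac12-\frac{1+o(1)}{4\log i},\qquad \sigma_i^*=\frac12-\frac{1+o(1)}{2\log i}.$$
So the limit $\sqrt2$ in [9] cannot be lowered in this model, even with unlimited time for choosing the splits and pruning the lists. The saving in the exponent, however, can be raised from order $\log i/i$ to order $1/\log i$. Moreover, repeated literals do matter for optimal circuits: they halve the saving.

For the lower bound, we construct formulas with nearly $2^{n/2}$ solutions, very few of which agree on any half of the variables. We then apply the thin-set method of Gashkov and Sergeev [8]. For the upper bound, we use many splits and keep only a small part of each list. This is a geometric form of the representation technique of Howgrave-Graham and Joux [11]. Formulas of low rank are handled by dynamic programming, much as instances with few sums are in [2].

Our results are asymptotic in $i$ and give no numerical bounds for $i\le4$. The hard formulas are satisfiable, and the lower bound counts complete lists and complete search trees, as the analyses in [9] do. It does not account for stopping at the first solution or for algebraic cancellation. The upper bound concerns the size of circuits; we do not analyse the time needed to find them.

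## 2 Preliminaries

### 2.1 Definitions

We write $+1$ for true and $-1$ for false, $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm. A vector indexed by a subset of the variables is padded with zeros when needed.

**Definition 1.** A $C^j$ clause is a multiset of literals, exactly $j$ of which have to be true. We call $j$ its *demand*. A formula has *single occurrences* if no variable appears twice in the same clause. In general, we allow *multi-occurrences*.

Every clause is a linear equation. For example, the $C^2$ clause $(x\vee x\vee\neg y\vee z)$ says that $2x-y+z=0$. The *rank* of a formula is the rank of its coefficient matrix.

**Definition 2.** A *partial assignment* is a vector in $\{0,\pm1\}^n$, and its *domain* is its support. The restriction of $x$ to a set $L$ is written $x_L$. A *split* is an ordered partition $(L,R)$ of the variables. A *subcube* of dimension $d$ consists of all assignments extending a partial assignment with $d$ zeros.

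**Definition 3.** A *Minkowski circuit*, or just a *circuit*, is a sequence of gates. Each gate holds a singleton $\{a\}$ with $a\in\mathbb R^n$, or the union of two earlier sets, or their sum $X+X'=\{x+x':x\in X,\ x'\in X'\}$. The last set is the output. We let $\operatorname{size}(S)$ be the least number of gates needed to output $S$, with $\operatorname{size}(\emptyset)=0$.

For example, the solutions of the $C^1$ clause $(x\vee y)$ in the variables $x,y,z$ form the set $\{(1,-1,0),(-1,1,0)\}+\{(0,0,1),(0,0,-1)\}$.

**Definition 4.** Let $s_i(n)$ be the maximum of $\operatorname{size}(S)$ over the solution sets $S$ of G$i$XSAT formulas with $n$ variables. We put $\sigma_i=\limsup_n \frac1n\log s_i(n)$. The exponent $\sigma_i^*$ is defined likewise for formulas with single occurrences.

To treat both cases together, we let $D=\log i$ for multi-occurrences and $D=\frac12\log i$ for single occurrences.

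Each argument below has a large fixed parameter, $i$ or $\lambda$, and $n$ is sufficiently large in terms of it. The term $o(1)$ tends to zero as this parameter grows. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Algorithms as circuits

**Lemma 5.** Let $\mathcal X$ be a set of partial assignments. Consider the solutions $x\in\{\pm1\}^n$ of a system $Ax=b$ for which $x_L,x_R\in\mathcal X$ holds for some split. They can be output by a circuit with $O(|\mathcal X|)$ gates.

*Proof.* Group the members $\alpha$ of $\mathcal X$ by their domain and by $A\alpha$, and build each group by unions. For every split, add the group $(L,t)$ to the group $(R,b-t)$ whenever both exist. Output the union of these sums. ∎

So Split and List gives a circuit whose size is at most proportional to the total length of its lists, however those lists were pruned.

Search trees give circuits too. Assigning a variable, linking two variables, and resolution as used in [9] are affine substitutions. Each node therefore has an affine map from its remaining variables to the original ones. We give the node a gate holding the image of its solution set.

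A branching, whether on variables, links or subclauses, becomes a union. A decomposition into independent parts becomes a sum. A simplification which preserves the image costs nothing. Nodes without solutions are deleted, and a leaf without clauses needs $O(n)$ gates. Thus a complete tree with $M$ nodes gives a circuit with $O(nM)$ gates. This does not cover a leaf which merely reports that a nontrivial formula is satisfiable, such as the last line of the G2XSAT algorithm in [9].

## 3 The Lower Bound

In this section, we show that circuits need $2^{n/2-(1+o(1))n/(4D)}$ gates. We first reduce the task to counting solutions in subcubes, then give the construction, and then analyse it. Throughout, $n$ is even.

### 3.1 Thin sets

The next lemma is the argument of Gashkov and Sergeev [8], specialised to the cube.

**Lemma 6.** Let $T\ge1$. Suppose that every subcube of dimension $n/2$ contains at most $T$ points of $S\subseteq\{\pm1\}^n$. Then $\operatorname{size}(S')\ge |S'|/(2T^3)$ for every $S'\subseteq S$.

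*Proof.* If $X+Y\subseteq S$, then no coordinate varies in both $X$ and $Y$, since it would take three values in the sum. One of the two sets therefore varies in at most $n/2$ coordinates, and so $\min(|X|,|Y|)\le T$.

Take a circuit for $S'$. Let $X_g$ be the set at gate $g$, and let $Y_g=\{y:y+X_g\subseteq S\}$. Call $g$ *large* if $|X_g|>T$; in that case $|Y_g|\le T$. We may assume that the output gate is large. Given $x\in S'$, we walk back from the output through large gates $g$ with $x\in X_g+Y_g$.

- At a union, we have $x\in X_h+Y_g$ for some predecessor $h$. If $h$ is large, we move there, using $Y_g\subseteq Y_h$. Otherwise we stop. At most $2T^2$ points stop at $g$.
- At a sum $X_h+X_{h'}$, we move to a large predecessor, say $h$, using $X_{h'}+Y_g\subseteq Y_h$. If neither is large, we stop. At most $T^3$ points stop at $g$.

Singleton gates are not large, so every point stops in one of these two ways. ∎

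### 3.2 Construction

For single occurrences, let $K=2i$ and $W=1$. For multi-occurrences, let $K=2\lceil\log^{14}i\rceil$ and let $W$ be the largest odd integer not exceeding $2i/K$. A *random clause* is the equation
$$w_1x_{v_1}+\dots+w_Kx_{v_K}=0 .$$
Here the $v_l$ are uniform in $\{1,\dots,n\}$, the $w_l$ are uniform in $\{\pm1,\pm3,\dots,\pm W\}$, and all choices are independent. Since $K$ is even, this is a clause with the integer demand $\frac12\sum_l|w_l|\le i$. Put
$$\rho^2=\mathbb E\,w_1^2\in[W^2/3,\,W^2],\qquad P=\sqrt{2/(\pi K\rho^2)} .$$
Then $\log(1/P)=(1+o(1))D$.

Fix $\delta\in(0,1)$ and let $i$ be large in terms of $\delta$. Our formula consists of $m$ independent random clauses, where $m$ is the least integer with
$$2^{n/2}\,\bigl(2^{1/2+2\delta}P\bigr)^m\le1. \tag{1}$$
Thus $m=(1+o(1))n/(2D)$.

### 3.3 Analysis of the construction

As in the list-decoding argument of Zyablov and Pinsker [20], we extract a short, nearly independent tuple from any long list of solutions. Let
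$$t=\lceil\log^2 i\rceil,\qquad \varepsilon=1/\log^2 i,\qquad \gamma=1/\sqrt{\log i}.$$
Consider points $x^1,\dots,x^u$ in a subcube whose set $U$ of free variables has size $n/2$. Let $X=(x^1_v,\dots,x^u_v)$ for a uniformly random $v\in U$, and let $H$ denote entropy in bits. We call the tuple

- *spread* if $H(X_j\mid X_1,\dots,X_{j-1})\ge\varepsilon$ for every $j$;
- *generic* if $H(X_j\mid (X_k)_{k\ne j})\ge1-\gamma$ for every $j$.

**Lemma 7.** The probability that a random clause is satisfied

(a) by a given assignment is at least $(1-o(1))P$, even when $v_1,\dots,v_K$ are fixed;

(b) by all points of a spread tuple of length $t$ is at most $(P\log^5 i)^t$;

(c) by all points of a generic tuple of length $u\le t$ is at most $((1+o(1))\sqrt2P)^u$.

*Proof.* Write $\mathbf e(z)=\exp(\sqrt{-1}\,z)$. The left side $Q$ of a clause is always even. Hence the indicator of $Q=0$ equals $\frac1\pi\int_{-\pi/2}^{\pi/2}\mathbf e(\theta Q)\,d\theta$.

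(a) The probability is $\frac1\pi\int_{-\pi/2}^{\pi/2}(\mathbb E\cos w\theta)^K d\theta$. The integrand is nonnegative, and it is at least $(1-\rho^2\theta^2/2)^K$ for $|\theta|\le1/\rho$. Integrating over this range gives $(1-o(1))P$.

For (b) and (c), we first bound the contribution of large frequencies. For $|\theta|\le\pi/2$,
$$\mathbb E\sin^2(w\theta)=\frac12-\frac{\sin(2(W+1)\theta)}{2(W+1)\sin2\theta}=\Omega(\min(1,W^2\theta^2)).$$
When $W|\theta|\le\pi/2$, the lower bound follows from $|\sin z|\ge2|z|/\pi$. Otherwise the subtracted fraction is nonpositive or has a denominator of absolute value at least $4$.

Consider one random term, with weight $w$ and variable $v$, and fix $j$. Let $\mathcal F$ reveal $w$ and whether $v\in U$. If $v\notin U$, it also reveals $v$. If $v\in U$, it reveals the values $x^k_v$ for $k<j$ in case (b), and for $k\ne j$ in case (c).

Let $\tau$ be the variance of $x_v^j$ given $\mathcal F$. It is independent of $w$. The entropy of a random sign is at most its standard deviation, so Jensen's inequality gives $\mathbb E\tau\ge\varepsilon^2/2$. Moreover,
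$$\bigl|\mathbb E[\mathbf e(\theta wx_v^j)\mid\mathcal F]\bigr|=\sqrt{1-\tau\sin^2(w\theta)}\le1-\tfrac\tau2\sin^2(w\theta).$$
Put $\theta_0=\log^4 i/(W\sqrt K)$. For $\theta_0\le|\theta|\le\pi/2$ we obtain
$$\Bigl(\mathbb E\,\bigl|\mathbb E[\mathbf e(\theta wx_v^j)\mid\mathcal F]\bigr|\Bigr)^K\le\chi,\qquad\text{where }\chi=\exp(-\Omega(\log^4 i)). \tag{2}$$
Since $P^t=\exp(-O(\log^3 i))$, we have $t\chi=o(P^t)$.

(b) Let $p_j$ be the probability that $x^1,\dots,x^j$ satisfy the clause. Revealing $\mathcal F$ for all $K$ terms decides whether $x^1,\dots,x^{j-1}$ satisfy it, and leaves the terms independent. Splitting the integral for $x^j$ at $\theta_0$ and using (2) gives $p_j\le\theta_0p_{j-1}+\chi$. So $p_t\le\theta_0^t+t\chi$, and $\theta_0=O(P\log^4 i)$.

(c) The probability is $\pi^{-u}\int\phi(\theta)^Kd\theta$, taken over $[-\pi/2,\pi/2]^u$, where
$$\phi(\theta)=\mathbb E\,\mathbf e\Bigl(w\sum_j\theta_jx^j_v\Bigr)=\mathbb E\cos\Bigl(w\sum_j\theta_jx^j_v\Bigr).$$
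If some $|\theta_j|\ge\theta_0$, then $|\phi(\theta)|^K\le\chi$ by (2). Otherwise the argument of the cosine has absolute value at most $tW\theta_0=o(1)$. Since $v\in U$ with probability $1/2$, we then have
$$0\le\phi(\theta)\le\exp\bigl(-(1-o(1))\rho^2\,\theta^TG\theta/4\bigr),\qquad G=\mathbb E\,XX^T .$$
The determinant of $G$ is the product of the squared $L^2$-distances of each $X_j$ from the span of its predecessors. Each factor is at least the expected conditional variance of $X_j$, and hence at least $(1-\gamma)^2$. The Gaussian integral now bounds the probability by $\bigl((1+o(1))\,2/\sqrt{\pi K\rho^2}\bigr)^u+\chi$, as required. ∎

**Lemma 8.** With probability at least $1-2^{1-2n}$, every subcube of dimension $n/2$ contains at most $2^{\varepsilon n}$ solutions.

*Proof.* We use the standard count of sequences by their empirical distribution. For $u\le t$, there are at most $(n+1)^{2^t}$ possible distributions of $X$. Within a given subcube, each arises from at most $2^{H(X)n/2}$ tuples. Once $x^1,\dots,x^{u-1}$ are fixed, each arises from at most $2^{H(X_u\mid X_1,\dots,X_{u-1})n/2}$ choices of $x^u$.

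By the last fact, a subcube with more than $2^{\varepsilon n}$ solutions contains a spread tuple of $t$ solutions, which can be chosen greedily. There are at most $3^n$ subcubes. We distinguish two cases.

*Case $H(X)\le(1-\gamma/2)t$.* By (1), we have $P^m\le2^{-n/2}$. By Lemma 7(b), the expected number of such tuples of solutions is at most
$$3^n(n+1)^{2^t}\,2^{-t(\gamma n/4-5m\log\log i)}\le2^{-2n}.$$

*Case $H(X)>(1-\gamma/2)t$.* Repeatedly delete a point whose entropy, given all the other remaining points, is below $1-\gamma$. Each deletion lowers the length minus the entropy by more than $\gamma$. This difference starts below $\gamma t/2$ and stays nonnegative. So we end with a generic tuple of length at least $t/2$. By Lemma 7(c) and (1), the expected number of such tuples of solutions is at most
$$\sum_{t/2\le u\le t}3^n\Bigl(2^{n/2}\bigl(2^{1/2+\delta}P\bigr)^m\Bigr)^u\le t\,3^n\,2^{-\delta mt/2}\le2^{-2n}.\qquad∎$$

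It remains to ensure that there are many solutions. The event that each clause uses $K$ distinct variables has probability at least $(1-K^2/n)^m$, which is bounded below by a positive number depending only on $i$. Condition on this event. By Lemma 7(a), the expected number of solutions is at least $2^n((1-o(1))P)^m$. Formulas violating Lemma 8 contribute less than $1$ to this expectation.

By the minimality of $m$, some formula therefore satisfies the conclusion of Lemma 8 and has at least $2^{n/2-(1/2+3\delta)m}$ solutions. If $W=1$, it has single occurrences. As $\delta$ was arbitrary, Lemma 6 gives our first theorem.

**Theorem 9.** For every large $i$ and all sufficiently large even $n$, there is a G$i$XSAT formula on $n$ variables with at least
$$2^{\,n/2-(1+o(1))n/(4\log i)}$$
solutions, such that every circuit whose output consists of $N$ of these solutions has at least $N\cdot2^{-3n/\log^2 i-1}$ gates. The same holds with single occurrences when $4\log i$ is replaced by $2\log i$.

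In particular, a circuit which outputs only a constant fraction of the solutions obeys the same bound on its exponent.

## 4 Systems of High Rank

In this section, we show that each independent equation saves about half a bit. Let $\lambda$ be a large constant, and put $r=\lfloor n/\lambda\rfloor$ and $\omega=\ln\lambda$. Let $S\ne\emptyset$ be the set of $\pm1$ solutions of a real linear system of rank greater than $r$. Taking linear combinations of the equations, we obtain an $r\times n$ matrix $A$ with orthonormal rows such that $Ax=0$ for all $x\in S$.

### 4.1 Overview

Given a solution $x$, each sign vector $\eta$ defines a split by $2x_L=x+\eta$ and $2x_R=x-\eta$. We aim to list only partial assignments whose image under $A$ is near zero. A split then finds $x$ when $A\eta$ is near zero.

The list length, on the other hand, is governed by the event that $A(\eta+\eta')$ is near zero, for two independent sign vectors. This vector has twice the covariance of $A\eta$. For Gaussians, doubling the covariance divides the density at zero by $2^{r/2}$, which is the saving we want.

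Section 4.2 justifies the Gaussian estimates for matrices with short columns, and Section 4.3 deals with the long columns. We specify the lists through weights.

**Lemma 10.** Let $f$ be a nonnegative function on partial assignments with total weight at most $\Phi$. Suppose that every $x\in S$ satisfies
$$\sum_{(L,R)}\min\bigl(f(x_L),f(x_R)\bigr)\ge\psi>0 .$$
Then $\operatorname{size}(S)=O(n\Phi/\psi)$.

*Proof.* For each split, choose an independent uniform $\theta\in[0,1]$. List every $\alpha$ with domain $L$ or $R$ for which $2nf(\alpha)\ge\psi\theta$. The expected total length is at most $4n\Phi/\psi$. A given solution is missed by all splits with probability at most $e^{-2n}$. So some outcome has total length at most $8n\Phi/\psi$ and misses no solution. Apply Lemma 5 to the original system. ∎

We call the sum in Lemma 10 the *score* of $x$.

### 4.2 Light matrices

A matrix $B$ is *light* if it has $s\le r$ orthonormal rows and $N\le n$ columns $b_1,\dots,b_N$, each with $\|b_v\|^2\le\omega^{-7}$. Below, $\eta$ and $\eta'$ are independent uniform vectors in $\{\pm1\}^N$, and $\kappa=\omega/(2+4\omega)=1/4-o(1)$.

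**Lemma 11.** If $B$ is light, then uniformly for all $y\in\mathbb R^s$,
$$\mathbb E\exp\bigl(-\tfrac\omega2\|B(\eta+\eta')-y\|^2\bigr)\le(1+2\omega)^{-s/2}\exp\bigl(-\kappa\|y\|^2+o(r)\bigr).$$

*Proof.* Following Lindeberg's method, we replace the $2N$ signs by standard Gaussians one at a time. As a function of a single entry $z$ with column $b_v$, the integrand is a positive multiple of $\exp(-az^2/2+hz)$, where $a=\omega\|b_v\|^2$ and $h$ is real. The mean of this function is $e^{-a/2}\cosh h$ for a sign and $(1+a)^{-1/2}e^{h^2/(2+2a)}$ for a Gaussian.

We have $e^{-a/2}\le(1+a)^{-1/2}$. Since $a$ is small, we also have, for all $h$,
$$\ln\cosh h-\frac{h^2}{2+2a}\le\frac{ah^2}2-\Omega(\min(h^2,h^4))\le O(a^2).$$
All the replacements together therefore cost a factor of at most $\exp(O(\omega^2\sum_v\|b_v\|^4))=e^{o(r)}$. Afterwards, $B(\eta+\eta')$ is a centred Gaussian with covariance $2I$, and the expectation equals $(1+2\omega)^{-s/2}e^{-\kappa\|y\|^2}$. ∎

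The next lemma gives the corresponding estimate from below. The term involving $x$ will keep the two lists balanced. The proof uses a walk with a restoring drift, an idea also found in the self-balancing walk of [1].

**Lemma 12.** Let $B$ be light and $x\in\{\pm1\}^N$. Suppose that $\mu\in\mathbb R^N$ and $y\in\mathbb R^s$ satisfy $\|\mu\|_\infty\le2/\omega$, $\|\mu\|^2=O(r)$ and $\|y-B\mu\|^2=O(r/\omega^3)$. Then
$$\mathbb E\exp\bigl(-\tfrac\omega2\|B\eta-y\|^2-|\langle x,\eta-\mu\rangle|\bigr)\ge(1+\omega)^{-s/2}\exp\bigl(-\tfrac12\|\mu\|^2-o(r)\bigr).$$

*Proof.* Let $\nu$ be a distribution on sign vectors, and let $\mathrm{KL}(\nu)$ be its relative entropy, in nats, with respect to the uniform distribution. Jensen's inequality gives
$$\ln\mathbb E\,e^{-F}\ge-\mathbb E_\nu F-\mathrm{KL}(\nu)$$
for every function $F$. We construct a suitable $\nu$ and take all further expectations under it.

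Put $\Sigma_v=\omega^{-1}I+\sum_{u>v}b_ub_u^T$ and $k_v=\Sigma_v^{-1}b_v$. Then $\Sigma_0=(1+\omega^{-1})I$ and $\Sigma_N=\omega^{-1}I$. The Sherman–Morrison formula gives $\Sigma_v^{-1}-\Sigma_{v-1}^{-1}=k_vk_v^T/(1+\langle b_v,k_v\rangle)$. Hence
$$\sum_{u\le v}k_uk_u^T\preceq(1+\omega^{-6})(\Sigma_v^{-1}-\Sigma_0^{-1})\preceq2\omega I. \tag{3}$$

Start with $M_0=0$ and do the following for $v=1,\dots,N$.

1. Let $d_v=-\langle b_v,M_{v-1}\rangle$. Let $\bar d_v=d_v$ if $|d_v|\le1/\omega$, and $\bar d_v=0$ otherwise.
2. Choose the sign $\eta_v$ with conditional mean $\mu_v+\bar d_v$.
3. Let $\xi_v=\eta_v-\mu_v-\bar d_v$ and $M_v=M_{v-1}+\xi_vk_v$.

The $\xi_v$ are martingale differences with $|\xi_v|\le2$ and variance at most $1$. We have $d_v=-\sum_{u<v}\langle b_v,k_u\rangle\xi_u$, so $\mathbb E\,d_v=0$. By (3) and Azuma's inequality, $\mathbb E\,d_v^4=O(\omega^2\|b_v\|^4)$. These fourth moments sum to $O(r/\omega^5)$, and therefore
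$$\mathbb E\|d-\bar d\|_1=O(r/\omega^2),\qquad\mathbb E\|d-\bar d\|^2=O(r/\omega^3). \tag{4}$$

*The relative entropy.* We have
$$b_v^T\Sigma_{v-1}^{-1}b_v=1-\frac{\det\Sigma_v}{\det\Sigma_{v-1}}\le\ln\frac{\det\Sigma_{v-1}}{\det\Sigma_v}.$$
Summing over $v$ and using (3) gives
$$\mathbb E\|d\|^2\le(1+\omega^{-6})\,s\Bigl(\ln(1+\omega)-\frac\omega{1+\omega}\Bigr).$$
A sign with mean $z$ has relative entropy $z^2/2+O(z^4)$, and our means are at most $3/\omega$ in absolute value. Also, $\mathbb E\langle\mu,\bar d\rangle=\mathbb E\langle\mu,\bar d-d\rangle=o(r)$ by (4). The chain rule now gives
$$\mathrm{KL}(\nu)\le\frac12\|\mu\|^2+\frac s2\Bigl(\ln(1+\omega)-\frac\omega{1+\omega}\Bigr)+o(r).$$

*The quadratic term.* The definitions give $\Sigma_vM_v-\Sigma_{v-1}M_{v-1}=(d_v+\xi_v)b_v$. Hence $B(d+\xi)=M_N/\omega$. By (3), this vector has expected squared norm at most $(1+\omega^{-6})s/(1+\omega)$. Now
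$$B\eta-y=B(d+\xi)+B(\bar d-d)+(B\mu-y),$$
so (4) and the triangle inequality yield
$$\frac\omega2\,\mathbb E\|B\eta-y\|^2\le\frac s2\cdot\frac\omega{1+\omega}+o(r).$$

*The balance term.* We have $d=-T\xi$, where $T$ is the strictly lower triangular part of the matrix $(\langle b_v,k_u\rangle)_{v,u}$. By (3), the full matrix has operator norm at most $\sqrt{2\omega}$. Repeatedly halving the index range writes $T$ as a sum of $\lceil\log N\rceil$ matrices, each made of submatrices of the full matrix on disjoint rows and columns. Thus $\|T\|=O(\sqrt\omega\log n)$, and
$$\mathbb E\langle x,d+\xi\rangle^2\le\|(I-T)^Tx\|^2=O(\omega n\log^2n).$$
Together with (4), this gives $\mathbb E|\langle x,\eta-\mu\rangle|=o(r)$.

Adding the three estimates proves the lemma. ∎

### 4.3 Long columns

We shall put all variables with long columns on the left side of the split. The next lemma shows that almost every equation lost in this way saves a full bit in the left list. It is a robust version of the fact that a $d$-dimensional subspace contains at most $2^d$ sign vectors [16]. We write $A_Y$ for the matrix formed by the columns of $A$ indexed by $Y$.

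**Lemma 13.** There are a partition $(Z,Y)$ of the variables with $|Z|\le\lambda^{1/4}r$ and a light matrix of the form $B=QA_Y$, with $s$ rows, such that the set
$$\mathcal Z=\{\zeta\in\{\pm1\}^Z:\ A_Z\zeta+A_Yu=0\text{ for some }u\in\mathbb R^Y\text{ with }\|u\|^2\le25r\}$$
has at most $2^{|Z|-r+s+o(r)}$ elements.

*Proof.* The columns $a_v$ of $A$ satisfy $\sum_v\|a_v\|^2=r$. Let $J=\lfloor\omega/(40\ln\omega)\rfloor$. For some $c=\omega^{-10j}$ with $0\le j<J$, the columns with $c\,\omega^{-10}<\|a_v\|^2\le c$ contribute at most $r/J$ to this sum. Let $Z=\{v:\|a_v\|^2>c\,\omega^{-10}\}$. Then $|Z|\le\omega^{10J}r\le\lambda^{1/4}r$.

Multiply $A$ on the left by an orthogonal matrix so that the rows of $A_Y$ become pairwise orthogonal. Normalise those rows of $A_Y$ whose squared length is at least $c\,\omega^{-3}$, and let them form $B$. Then $B$ is light. Let $V_1$ be the span of the other $r-s$ rows of $A$. We have
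$$\|g_Y\|^2\le c\,\omega^{-3}\|g\|^2\qquad\text{for all }g\in V_1. \tag{5}$$

For $l=1,2,\dots$, look for a variable $v_l\in Z$ whose unit vector has a projection onto $V_l$ of squared length at least $c/\omega$. If there is one, call it a *pivot*, let $g_l$ be the normalised projection, and put $V_{l+1}=V_l\cap g_l^\perp$. The vectors $g_l$ are orthonormal. Each $g_l$ vanishes on the earlier pivots and has $g_l(v_l)^2\ge c/\omega$.

When the process stops, the dimension of the remaining space is the sum of the squared lengths of the projections of all unit vectors. There are at most $r/c$ variables with $\|a_v\|^2>c$, and they contribute at most $r/\omega$. The rest of $Z$ contributes at most $r/J$. By (5), the set $Y$ contributes at most $r/\omega^3$. So there are $r-s-o(r)$ pivots.

Let $\zeta\in\mathcal Z$, with $u$ as in the definition. By (5),
$$\sum_l\langle g_l,\zeta\rangle^2=\sum_l\langle g_l,u\rangle^2\le25\,c\,\omega^{-3}r.$$
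Hence $\langle g_l,\zeta\rangle^2<c/\omega$ for all but at most $25r/\omega^2$ exceptional indices $l$. Flipping $\zeta(v_l)$ changes $\langle g_l,\zeta\rangle$ by at least $2\sqrt{c/\omega}$. So the value at a nonexceptional pivot is determined by the values at the non-pivots and at the later pivots.

It follows that $\zeta$ is determined by its non-pivot entries together with the positions and values of its exceptional pivots. The latter can be chosen in $2^{o(r)}$ ways. ∎

### 4.4 The weights and their analysis

Take $Z,Y,B,Q$ and $\mathcal Z$ from Lemma 13. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $A_Y$.

**Centres of the lists.** For $\zeta\in\mathcal Z$, put $p=-QA_Z\zeta$. Then $p=Bu$ with $u$ as in Lemma 13, so $\|p\|^2\le25r$. Write $B^Tp=\mu_0+z$, where $z$ keeps the entries of absolute value above $1/\omega$ and $\mu_0$ keeps the others. Then $\|z\|_1\le25\omega r$.

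We approximate $Bz$ by Maurey's sampling argument [18]. Let $\ell=\lceil r/\omega^2\rceil$. Let $\mathcal N$ be the set of averages of $\ell$ vectors, repetitions allowed, from $\{0\}\cup\{\pm25\omega r\,b_v:v\in Y\}$. Then $|\mathcal N|\le\binom{2n+\ell}{\ell}=e^{o(r)}$.

The vector $Bz$ is a convex combination of these generators. Averaging $\ell$ independent samples from that combination shows that some $q\in\mathcal N$ has
$$\|q-Bz\|^2\le(25\omega r)^2\omega^{-7}/\ell=O(r/\omega^3).$$
Fix such a $q$ and put $y=p-q$. Since $p=B\mu_0+Bz$, we have
$$\|y-B\mu_0\|^2=O(r/\omega^3). \tag{6}$$
The vectors $p,\mu_0,z,q,y$ depend on $\zeta$, but $\mathcal N$ does not.

**The weights.** For $a\in\mathbb R^s$ and a partial assignment $\alpha$ with domain $L\subseteq Y$, let
$$F_a(\alpha)=2^{-|Y|-|L|}(1+2\omega)^{s/2}\exp\bigl(\kappa\|a\|^2-\tfrac\omega2\|2B\alpha-a\|^2\bigr).$$
The probability that $\eta+\eta'=2\alpha$ is $2^{-|Y|-|L|}$. So, by Lemma 11, each $F_a$ has total weight at most $e^{o(r)}$. We take $f=f_1+f_2+f_3$, where each summand is zero except as follows:

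- $f_1(\zeta+\alpha)=2^{-|Z|+r-s}F_{p+y}(\alpha)$, for $\zeta\in\mathcal Z$ and $\alpha$ with domain inside $Y$;
- $f_2(\alpha)=\sum_{a\in\mathcal N}F_a(\alpha)$, for $\alpha$ with domain inside $Y$;
- $f_3(\alpha)=2^{-n-|L|-r/2}\exp(\|\Pi\alpha\|^2/2)$, for $\alpha$ with any domain $L$.

By the bounds on $|\mathcal Z|$ and $|\mathcal N|$, both $f_1$ and $f_2$ have total weight at most $e^{o(r)}$. For $f_3$, let $g$ be a standard Gaussian vector and let $\eta,\eta'$ be uniform in $\{\pm1\}^n$. Then
$$\mathbb E\,e^{\|\Pi(\eta+\eta')\|^2/8}=\mathbb E\,e^{\langle\Pi g,\,\eta+\eta'\rangle/2}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{r/2},$$
so $f_3$ has total weight at most $1$. It remains to show that every $x\in S$ has score at least $2^{(r-n)/2-o(r)}$.

**Case $\|\Pi x\|^2>25r$.** By Markov's inequality, at least half of all $\eta\in\{\pm1\}^n$ satisfy both $\|\Pi\eta\|^2\le4r$ and $\langle x,\eta\rangle^2\le4n$. For the corresponding splits, $\|\Pi x_L\|$ and $\|\Pi x_R\|$ are at least $\frac32\sqrt r$, while $|L|$ and $|R|$ are at most $n/2+\sqrt n$. As $e^{9/8}>2^{3/2}$, the function $f_3$ alone gives a score of at least $2^{r-n/2-\sqrt n-1}$.

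**Case $\|\Pi x\|^2\le25r$.** Taking $u=\Pi x$ shows that $\zeta=x_Z$ belongs to $\mathcal Z$, and $p=Bx_Y$. For $\eta\in\{\pm1\}^Y$, consider the split with $R=\{v\in Y:\eta_v\ne x_v\}$. It satisfies
$$2Bx_{Y\setminus R}-(p+y)=B\eta-y,\qquad2Bx_R-q=y-B\eta .$$
We have $f(x_L)\ge f_1(x_L)$ and $f(x_R)\ge F_q(x_R)$. Since $q=p-y$, the geometric mean of these two lower bounds is
$$2^{-|Y|}\,2^{(r-s-n)/2}(1+2\omega)^{s/2}\exp\bigl(\kappa(\|p\|^2+\|y\|^2)-\tfrac\omega2\|B\eta-y\|^2\bigr).$$
Their ratio is $2^{\Delta-\langle x_Y,\eta\rangle}$, where
$$\Delta=r-s-|Z|+4\kappa\langle p,y\rangle/\ln2=O(\lambda^{1/4}r).$$
So the smaller of the two is at least the geometric mean times $\exp(-|\langle x_Y,\eta\rangle-\Delta|)$.

Choose $\tau$ so that $\mu=\mu_0+\tau x_Y$ satisfies $\langle x_Y,\mu\rangle=\Delta$. We have $\langle x_Y,\mu_0\rangle=\|p\|^2-\langle x_Y,z\rangle=O(\omega r)$ and $|Y|\ge n/2$. Therefore $\tau=O(\lambda^{-3/4})$ and $\|\mu-\mu_0\|^2=O(r/\sqrt\lambda)$. With (6), this verifies the hypotheses of Lemma 12. Summing over $\eta$, we find that the score is at least
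$$2^{(r-s-n)/2}\Bigl(\frac{1+2\omega}{1+\omega}\Bigr)^{s/2}\exp\bigl(\kappa(\|p\|^2+\|y\|^2)-\tfrac12\|\mu\|^2-o(r)\bigr).$$
The middle factor is $2^{s/2-o(r)}$. By (6),
$$\|p\|^2+\|y\|^2\ge2\langle p,y\rangle\ge2\langle B^Tp,\mu_0\rangle-o(r)=2\|\mu_0\|^2-o(r)\ge2\|\mu\|^2-o(r).$$
Since $\kappa=1/4-o(1)$, the last factor is at least $e^{-o(r)}$. So the score is at least $2^{(r-n)/2-o(r)}$.

Both cases are settled, and Lemma 10 gives the following theorem.

**Theorem 14.** For every $\delta>0$ there is a $\lambda_0$ such that the following holds for each $\lambda\ge\lambda_0$ and all sufficiently large $n$. If $S$ is the set of $\pm1$ solutions of a real linear system in $n$ variables of rank greater than $r=\lfloor n/\lambda\rfloor$, then
$$\operatorname{size}(S)\le2^{\,n/2-(1/2-\delta)r}.$$

## 5 The Matching Upper Bound

We now return to G$i$XSAT. Fix $\delta\in(0,1/2)$, let $i$ be large in terms of $\delta$, and put $\lambda=2D/(1-\delta)$. If a formula has rank greater than $n/\lambda$, then Theorem 14 gives a circuit with exponent at most
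$$\frac12-\Bigl(\frac12-\delta\Bigr)\frac{1-\delta}{2D}. \tag{7}$$

Consider therefore a satisfiable formula of rank $k\le n/\lambda$. Keep $k$ clauses which imply all the others, and let $b$ be their vector of demands. Distribute the variables independently and uniformly among $T=\lceil16/\delta\rceil$ blocks. Discard the outcome if a block has more than $2n/T$ variables; for large $n$, this has probability less than $1/4$.

The *state* of an assignment after block $j$ is the vector in $\mathbb Z^k$ which counts the true literals of each clause within the first $j$ blocks. We allow at most $N$ states after each block, and only $b$ after the last one. For every $j$ and every allowed state, one gate holds the assignments of the first $j$ blocks which reach that state through allowed states. Extending these sets block by block takes $O(TN2^{2n/T})$ gates. We choose the allowed states as follows.

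**Multi-occurrences.** We allow all of $\{0,\dots,i\}^k$. Then $N=(i+1)^k$, and no solution is lost.

**Single occurrences.** We allow the states within distance $\sqrt{Tik}$ of $jb/T$. Comparing with the volume of a ball gives $N\le(O(Ti))^{k/2}$. For a fixed solution, each coordinate of its state is binomial with variance at most $i/4$. Its squared distances from the points $jb/T$, summed over $j$, thus have expectation at most $Tik/4$. So all of its states are allowed with probability at least $3/4$.

In both cases, the circuit outputs only solutions, and it outputs any given solution with probability at least $1/2$. Some union of at most $n+1$ such circuits therefore outputs all solutions. Also, $\log N\le(1+o(1))Dk\le(1+o(1))(1-\delta)n/2$. The total size is at most $2^{(1/2-\delta/4)n}$, which is better than (7) for large $i$.

Since $\delta$ was arbitrary, (7) and Theorem 9 together give our main result.

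**Theorem 15.** As $i\to\infty$, the exponents of the worst-case Minkowski circuit size for G$i$XSAT satisfy
$$\sigma_i=\frac12-\frac{1+o(1)}{4\log i}\qquad\text{and}\qquad\sigma_i^*=\frac12-\frac{1+o(1)}{2\log i}.$$

The same exponents hold for DNNFs. A DNNF becomes a Minkowski circuit after smoothing, and our upper bounds only add partial assignments with disjoint domains. Both translations cost a factor polynomial in $n$.

It also follows that the half bit per equation in Theorem 14 is optimal. Any larger constant would improve (7) and contradict Theorem 9.

## 6 Summary and Future Work

We determined, for large fixed $i$, the cost of assembling all solutions of a G$i$XSAT formula by unions and sums. The optimal bases tend to $\sqrt2$, as those of Hoi and Stephan do, but their distance from $\sqrt2$ has order $1/\log i$. Both bounds are governed by the same threshold, at rank about $n/(2D)$. Below it, dynamic programming is cheap. Above it, each of these $n/(2D)$ equations saves half a bit, and random formulas at the threshold allow no further saving. Repeated literals let one clause carry twice as much information, which halves both the threshold and the saving.

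The values of $\sigma_2$, $\sigma_3$ and $\sigma_4$ remain open. It would also be interesting to know whether the $\pm1$ solutions of every linear system of rank $r$ have a circuit of size $2^{(n-r)/2}$, up to a polynomial factor, for all $r\le n$.
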